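\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Pp}{P_m^{\perp}}
\newcommand{\tL}{t_{\mathrm L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\im}{Im}

\title{The Cost of Removing Computational Uncertainty\\ from the Krylov Complement}
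\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After $m$ steps on a $d\times d$ positive definite matrix, the Lanczos algorithm has computed the inverse on one part of the spectrum and leaves computational uncertainty on the rest. We ask whether a different use of the matrix-vector products could resolve more. We work with $m$ proportional to $d$, a prescribed bounded limiting spectral density, and arbitrary adaptive randomized algorithms. For every density, the part of the spectrum that Lanczos resolves with $m$ products cannot be resolved with fewer than $(1-o(1))m$. When Lanczos proceeds from the ends of the spectrum inwards, it is also optimal for each end separately. For example, the $k\le d/2$ smallest eigenvalues of a uniform spectrum cost $(2+o(1))\sqrt{k(d-k)}$ products. In the interior the answer changes. Every density has a window on which Lanczos needs $d-o(d)$ products, while short projected probes followed by shift-and-invert need at most $(1-c)d$. For the semicircle density, the largest possible gain over Lanczos is a factor of exactly two.
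\end{abstract}

\noindent\textbf{Keywords:} Lanczos algorithm, Computational uncertainty, Matrix-vector complexity, Logarithmic potential theory, Invariant ensembles.

\section{Introduction}

Large Gaussian posteriors are often specified by a precision matrix $A$ that is available only through products $v\mapsto Av$. The covariance $A^{-1}$ must then be built from a limited number of such products. The usual tool is the Lanczos algorithm, which returns an orthonormal basis $Q_m$, the compression $T_m=Q_m^\top AQ_m$, and the approximation $Q_mT_m^{-1}Q_m^\top$.

\citet{fifen2026} read the remainder $\Sigma_m^\perp=A^{-1}-Q_mT_m^{-1}Q_m^\top$ as computational uncertainty. Their corrected covariance $\Sigma_m$ keeps the rank-one coupling between the Krylov subspace and its complement, and models the bulk of the complement by a scalar $\omega(m)$. They estimate this scalar from short Lanczos runs projected into the complement. Their motivation is that the complement can hold small eigenvalues of $A$, which dominate the inverse.

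This leaves a question about the complement itself. Does its content reflect the budget $m$, or only the decision to spend that budget on a Krylov subspace? Lanczos spreads its effort over the whole spectrum. A user who wants only the directions of largest variance might hope to do better by aiming all products at them.

We answer this question when $m$ is proportional to $d$, which is the scale on which a positive fraction of the spectrum is resolved. For a set $S$ of eigenvalues, let $\tL(S)\,d$ be the number of products after which Lanczos has computed $A^{-1}$ on the spectral subspace of $S$. Let $\cC(S)\,d$ be the number that the best algorithm needs, in the worst case over matrices with the given limiting spectral density.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Optimality with constant one.} For every bounded density, if $S$ is the set that Lanczos has resolved after $sd$ steps, then $\cC(S)=s$. If the unresolved set is always an interval, then $\cC(S)=\tL(S)$ for every half-line $S$ (Theorem~\ref{thm:opt}). Aiming at one end of the spectrum therefore saves nothing.

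\item \textbf{Suboptimality in the interior.} For every bounded density there is an interval $S$ with $\cC(S)<\tL(S)=1$ (Theorem~\ref{thm:beat}). We steer projected probes so that the resolved block has one eigenvalue $x_0$ of high multiplicity. A linear system with matrix $A-x_0I$, slightly perturbed, can then be solved exactly with one product.

\item \textbf{A sharp factor of two.} For the semicircle density, $\tL(S)/2\le\cC(S)\le\tL(S)$ for every open set $S$. Half-lines attain the upper bound, and narrow central windows approach the lower bound (Theorem~\ref{thm:two}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:setup} defines the costs and describes the Krylov complement. Section~\ref{sec:lower} proves optimality, and Section~\ref{sec:interior} treats the interior. Section~\ref{sec:examples} gives closed-form examples and Section~\ref{sec:conclusion} concludes.

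\section{Related Work}
\label{sec:related}

\subsection{Convergence of Ritz Values}
\citet{kuijlaars2000} determined which eigenvalues Lanczos finds in $td$ steps, using the constrained energy problem of \citet{rakhmanov1996} and \citet{dragnev1997}. \citet{beckermann2010} extended this theory to rational Krylov spaces. These works describe particular methods, and $\tL$ is their quantity. We use the same extremal measure to construct a matrix that is hard for all methods.

\subsection{Lower Bounds for Matrix-Vector Algorithms}
One line of work uses ensembles whose unqueried block is again Gaussian or Wishart \citep{simchowitz2018,braverman2020}. The closest result is that of \citet{zhang2026}, who show that spectral rank-$k$ approximation takes $\widetilde\Theta(\min\{d,k/\sqrt\eps\})$ products. Their bound covers linear budgets, but it concerns the worst spectrum and leaves constants and logarithms open. A second line reduces adaptive algorithms to block Krylov methods \citep{chewi2024,bakshi2023,derezinski2026}. It allows general spectra but requires $m^2<d$. Our bounds hold for a prescribed density, at linear budgets, with the exact constant. We know of no earlier result of this kind, and of no earlier method that provably beats the time $\tL$ using products alone.

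\subsection{Probabilistic Numerics}
The covariance $A^{-1}-Q(Q^\top AQ)^{-1}Q^\top$ is defined for any search directions $Q$ \citep{cockayne2019}, and \citet{wenger2022} treat the choice of directions as a policy. We compare Lanczos with all policies, and also with estimators that are not of this form.

\subsection{Borrowed Tools}
Lemma~\ref{lem:ibp} is a loop equation of random matrix theory \citep{agz2010}, restricted to the unqueried block. Its use in Lemma~\ref{lem:queries} follows the idea of Wegner's estimate \citep{wegner1981}. Proposition~\ref{prop:krylov} uses the large deviation argument for discrete Coulomb gases \citep{johansson2000}. The block structure in Lemma~\ref{lem:solve} is the antitriangular form of \citet{mastronardi2013}. That short Lanczos runs are nearly deterministic was shown by \citet{garza2020}.

\section{Matrix-Free Approximation on a Spectral Window}
\label{sec:setup}

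\subsection{Problem Statement}
Fix an interval $J=(\lambda_-,\lambda_+)$ with $0<\lambda_-<\lambda_+<\infty$. Fix a probability measure $\sigma$ with compact support in $J$ and density at most $M$. For a symmetric $d\times d$ matrix $A$, put $\sigma_A=\frac1d\sum_i\delta_{\lambda_i}$. We write $\dist$ for the uniform distance between distribution functions, so that $\dist(\sigma_A,\sigma)\ge1/(2d)$.

A sequence of symmetric matrices $A=A_d$ is \emph{admissible} if their spectra lie in $J$ and $\dist(\sigma_A,\sigma)\to0$. An \emph{algorithm} knows $\sigma$ and $J$, makes adaptive and possibly random queries $v\mapsto Av$ in exact arithmetic, and returns a symmetric matrix $\widehat\Sigma$. Only the products are counted. For a continuous weight $\varphi$, the error is
\[
\err_\varphi=\frac1d\bigl\|(\widehat\Sigma-A^{-1})\,\varphi(A)\bigr\|_F^2 .
\]
For $\widehat\Sigma=Q_mT_m^{-1}Q_m^\top$, this measures $\Sigma_m^\perp$ on the eigenvectors selected by $\varphi$.

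\begin{definition}[Cost of a spectral set]
An algorithm has \emph{accuracy $\eps$ for $\varphi$} if $\limsup_d\E\err_\varphi\le\eps$ along every admissible sequence. For an open set $S\subset\R$, the cost $\cC(S)$ is the infimum of all $t$ such that, for every $\varphi\in C_c(S)$ and $\eps>0$, some algorithm with at most $td$ products has accuracy $\eps$ for $\varphi$.
\end{definition}

Reading the whole matrix gives $\cC(S)\le1$. A method that returns the eigenpairs in $S$ also returns a suitable $\widehat\Sigma$, so lower bounds on $\cC(S)$ apply to it.

\subsection{The Constrained Energy Problem}
Let $U^\mu(x)=-\int\log|x-y|\,d\mu(y)$ and $\cI(\mu)=\int U^\mu\,d\mu$. We use the following facts \citep{rakhmanov1996,dragnev1997,kuijlaars2000}. For $0<t<1$, there is a unique minimizer $\mu_t$ of $\cI$ among measures $0\le\mu\le\sigma$ of mass $t$. Its potential is continuous and attains its maximum over $\R$ at every point of
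\[
E_t=\supp(\sigma-\mu_t).
\]
This property characterizes $\mu_t$. Moreover $\mu_r\le\mu_t$ for $r<t$, so the sets $E_t$ decrease.

We put $\mu_0=0$ and $\mu_1=\sigma$, and define
\[
u_t=\max U^{\mu_t}-U^{\mu_t},\qquad \tL(S)=\inf\{t\in(0,1]:S\cap E_t=\emptyset\}.
\]
The derivative $u_t'$ is a multiple of the Hilbert transform of the density of $\mu_t$. Hence $u_t$ is locally absolutely continuous, and
\begin{equation}
\label{eq:u}
u_t\ge0,\qquad u_t'\in L^2(\R),\qquad u_t=0\ \text{on }E_t,\qquad u_t'=0\ \text{a.e.\ on }E_t .
\end{equation}

\subsection{What Lanczos Leaves in the Complement}
An admissible sequence is \emph{regular} if $-d^{-2}\sum_{i\ne j}\log|\lambda_i-\lambda_j|\to\cI(\sigma)$. Single-vector Lanczos needs such a condition, since it cannot see multiplicities. A block version does not. The next proposition is a form of the theorems of \citet{kuijlaars2000} and \citet{beckermann2010}. We prove it because we need blocks, and projectors in place of Ritz values.

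\begin{proposition}[Spectral content of the Krylov complement]
\label{prop:krylov}
Let $\Omega\in\R^{d\times b}$ be standard Gaussian, let $m=bq$, and let $\Pp$ project onto the orthogonal complement of $\cK=\mathrm{range}[\Omega,A\Omega,\dots,A^{q-1}\Omega]$. Along an admissible sequence or a subsequence, let $q\to\infty$ and $m/d\to t\in(0,1)$. Assume either \textup{(a)} $b=1$ and the sequence is regular, or \textup{(b)} $b$ is even and $q\dist(\sigma_A,\sigma)\to0$.
\begin{enumerate}
\item[\textup{(i)}] For continuous $\varphi$, we have $\frac1d\tr(\Pp\varphi(A))\to\int\varphi\,d(\sigma-\mu_t)$ in probability.
\item[\textup{(ii)}] In case \textup{(b)}, generate $\cK$ with $(A-x_0I)^{-1}$, assumed to exist, instead of $A$. Then \textup{(i)} holds with $\mu_t$ replaced by a measure that depends only on $(\sigma,t,x_0)$ and equals $\sigma$ near $x_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
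Put $w=0$ in (i) and $w(x)=\log|x-x_0|$ in (ii). In an eigenbasis of $A$, up to row signs, $\cK$ is the range of the matrix $K$ with entries $e^{-(q-1)w(\lambda_i)}\lambda_i^k\Omega_{ij}$, for $0\le k<q$ and $1\le j\le b$.

In (ii), discard the $o(d)$ rows with $|\lambda_i-x_0|<1/q$ by setting them to zero. The old and new ranges share a subspace of codimension $o(d)$, so the normalized trace changes by $o(1)$. On the remaining eigenvalues $w$ is uniformly integrable, because $\dist(\sigma_A,\sigma)\log q\to0$.

Let $\nu_*$ be the unique minimizer of the strictly convex functional $\cI_w(\nu)=\cI(\nu)+2\int w\,d\nu$ over probability measures $\nu\le\sigma/t$. In (i), $t\nu_*=\mu_t$. In (ii), $t\nu_*=\sigma$ near $x_0$. Otherwise, since $U^{\nu_*}+w\to-\infty$ at $x_0$, moving a little mass towards $x_0$ would lower $\cI_w$.

\medskip\noindent\textbf{Step 1: A random subset.}
For a set $X$ of $m$ remaining indices, let $\nu_X=\frac1m\sum_{i\in X}\delta_{\lambda_i}$ and $Y_X=b^{-m}\det(K_X)^2$, where $K_X$ consists of the rows in $X$. Step 3 shows that $K$ has full rank almost surely. Draw $X$ with probability proportional to $Y_X$. By Cauchy--Binet, $\Pr(i\in X\mid K)=1-(\Pp)_{ii}$. It therefore suffices to show that $\nu_X\to\nu_*$ in probability.

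Expand the determinant along the $b$ groups of columns. Distinct monomials in $\Omega$ are uncorrelated, so
\begin{equation}
\label{eq:EY}
\E Y_X=b^{-m}\,e^{-2(q-1)\sum_{i\in X}w(\lambda_i)}\sum_{(X_1,\dots,X_b)}\ \prod_{j=1}^b\ \prod_{\substack{i,i'\in X_j\\ i\ne i'}}|\lambda_i-\lambda_{i'}| .
\end{equation}
The sum runs over ordered partitions of $X$ into classes of size $q$. There are at most $b^m$ of them.

\medskip\noindent\textbf{Step 2: Upper bound.}
Let $\cI^\eps$ be the energy with kernel $-\frac12\log((x-y)^2+\eps^2)$. It is continuous and convex on probability measures, and increases to $\cI$ as $\eps\downarrow0$. By convexity, the logarithm of each product in \eqref{eq:EY} is at most $-mq\,\cI^\eps(\nu_X)+m\log(1/\eps)$. Hence, if $\nu_X\to\nu$ along a subsequence, then $\nu\le\sigma/t$ and $\limsup(mq)^{-1}\log\E Y_X\le-\cI_w(\nu)$.

\medskip\noindent\textbf{Step 3: Lower bound.}
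Choose $X_*$ with $\nu_{X_*}\to\nu_*$, by taking the right proportion of eigenvalues from each cell of a fine partition of $J$. We claim that
\begin{equation}
\label{eq:EYlow}
\liminf\,(mq)^{-1}\log\E Y_{X_*}\ge-\cI_w(\nu_*).
\end{equation}
In case (a), regularity makes the logarithmic kernel uniformly integrable over pairs of eigenvalues. This passes to $X_*$ and gives \eqref{eq:EYlow}.

In case (b), sort $X_*$ and cut it into $2q$ consecutive groups of size $b/2$. Assign each odd group bijectively to the first $b/2$ classes, and each even group to the others. There are $((b/2)!)^{2q}\ge(b/2e)^m$ such partitions. The empirical measure of each class is within $1/q$ of $\nu_{X_*}$. At least $|k-k'|b/2$ eigenvalues lie between its $k$th and $k'$th points. By (b) and the density bound, these points are at least $c|k-k'|/q$ apart. The kernel is thus uniformly integrable over pairs within a class, and \eqref{eq:EYlow} follows.

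Now expose the rows of $\Omega$ in $X_*$ one at a time. The conditional mean of $Y_{X_*}$ is a positive semidefinite quadratic form $g^\top Zg$ in the latest row $g$, and $\tr Z$ is the previous conditional mean. Concavity gives $\E\log(g^\top Zg)\ge\log\tr Z+\E\log g_1^2\ge\log\tr Z-2$. So $\Lambda=\log(Y_{X_*}/\E Y_{X_*})$ has $\E\Lambda\ge-2m$ and $\E\Lambda_+\le\E e^\Lambda=1$. Hence $\E|\Lambda|=o(mq)$.

\medskip\noindent\textbf{Step 4: Comparison.}
There are at most $2^d=e^{o(mq)}$ subsets. By Step 2, compactness and Markov's inequality, those with $\nu_X$ outside a given neighbourhood of $\nu_*$ have total weight at most $e^{-mq(\cI_w(\nu_*)+c')}$ for some $c'>0$, with probability tending to one. By Step 3, this is negligible compared with $Y_{X_*}$.
\end{proof}

\begin{remark}[Fixed depth]
\label{rem:depth}
Take $b=2\lfloor td/2q\rfloor$. For each $\varphi$ and $\eps$, there is a fixed $q$ such that the expected deviation in (i) or (ii) is at most $\eps$ for all $A$ with spectrum in $J$ and $\dist(\sigma_A,\sigma)\le q^{-2}$. Otherwise, one counterexample for each $q$ would contradict case (b).
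\end{remark}

\begin{corollary}[The Lanczos time]
\label{cor:upper}
We have $\cC(S)\le\tL(S)$ for every open $S$. Moreover, along a regular sequence, with a Gaussian starting vector and $m/d\to t\in(0,1)$, the covariance $\Sigma_m$ of \citet{fifen2026} satisfies
\[
\err_\varphi\to\int\Bigl(\omega_t-\frac1x\Bigr)^2\varphi(x)^2\,d(\sigma-\mu_t)(x),
\qquad \omega_t=\frac1{1-t}\int\frac{d(\sigma-\mu_t)(x)}{x},
\]
in probability. The limit vanishes for all $\varphi\in C_c(S)$ exactly when $S\cap E_t=\emptyset$.
\end{corollary}

\begin{proof}
Let $Q$ be an orthonormal basis of $\cK$ and return $\widehat\Sigma=Q(Q^\top AQ)^{-1}Q^\top$. The remainder $R=A^{-1}-\widehat\Sigma$ satisfies $0\preceq R\preceq A^{-1}$ and $RAQ=0$. Thus $R=RA\Pp A^{-1}$ and
\begin{equation}
\label{eq:galerkin}
\err_\varphi\le\lambda_+^2\lambda_-^{-4}\,\tfrac1d\tr\bigl(\Pp\varphi(A)^2\bigr).
\end{equation}
Remark~\ref{rem:depth} now gives the first claim.

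By construction, $\Sigma_m-A^{-1}$ equals $\omega(m)\Pp-\Pp A^{-1}\Pp$ plus a bounded rank-one term, where $\omega(m)=\tr(\Pp A^{-1})/(d-m)+O(1/d)$. The block $\Pp A^{-1}(I-\Pp)$ also has rank one. So $\Sigma_m-A^{-1}$ is within $O(1)$ of $\Pp(\omega(m)I-A^{-1})$ in Frobenius norm, and Proposition~\ref{prop:krylov}(i) applies.
\end{proof}

\section{Computational Uncertainty on an Arbitrary Complement}
\label{sec:lower}

For a general algorithm, the coupling between the queried space and its complement can have rank proportional to $d$. We need information about the complement that holds whatever this coupling is.

\subsection{Integration by Parts on the Unqueried Block}
Let $H$ be a random symmetric $N\times N$ matrix with density
\begin{equation}
\label{eq:ens}
p(H)\propto e^{-d'\tr V(H)},\qquad 0<d'\le d .
\end{equation}
Here $V$ is smooth, $V(x)\ge c|x|-C$ for some $c>0$, and $|V'(x)|\le C(1+|x|)$. Let an algorithm make $m<N$ queries to $H$. We may condition on its randomness and assume that the queries $v_1,\dots,v_m$ are orthonormal. From now on, $P_k^\perp$ projects onto the complement of the first $k$ queries.

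\begin{lemma}[The unqueried block]
\label{lem:ibp}
\begin{enumerate}
\item[\textup{(i)}] Given the first $k$ answers, $H$ has density proportional to $p$ on the affine space of symmetric matrices consistent with them.
\item[\textup{(ii)}] Let $\widehat H$ be symmetric and determined by the answers. Let $\psi$ be smooth, bounded and nondecreasing, with bounded derivative. Let $(\delta_i,e_i)$ be the eigenpairs of $H-\widehat H$, and put $h_i=e_i^\top\Pp e_i$. Then, with $\psi[\cdot,\cdot]$ the divided difference,
\begin{equation}
\label{eq:ibp}
d\;\E\tr\bigl(V'(H)\,\Pp\psi(H-\widehat H)\Pp\bigr)\ \ge\ \frac12\,\E\sum_{i,j}\psi[\delta_i,\delta_j]\,h_ih_j .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given the first $k-1$ answers, $H\mapsto Hv_k$ is a fixed linear map. Conditioning on its value restricts the density to a fibre, by Fubini's theorem. Induct on $k$.

(ii) The final affine space is parallel to the space of symmetric $F$ with $F=\Pp F\Pp$. Let $(F_a)$ be a Frobenius-orthonormal basis of the latter. Both $\Pp$ and $\widehat H$ are constant on the affine space. By the Daleckii--Krein formula, the vector field $\Pp\psi(H-\widehat H)\Pp$ has divergence
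\[
\sum_a\sum_{i,j}\psi[\delta_i,\delta_j]\,(e_i^\top F_ae_j)^2
=\frac12\sum_{i,j}\psi[\delta_i,\delta_j]\bigl(h_ih_j+(e_i^\top\Pp e_j)^2\bigr).
\]
All terms are nonnegative. Since $\nabla\log p=-d'V'(H)$ and $p$ decays exponentially, integration by parts gives \eqref{eq:ibp} with $d'$ in place of $d$. The right side is nonnegative, so we may increase $d'$ to $d$.
\end{proof}

The output of an algorithm need not be supported on the queried space. The next lemma shows that this freedom does not help.

\begin{lemma}[Accuracy requires queries]
\label{lem:queries}
Let an algorithm have accuracy $\eps$ for some $\varphi\in C_c(\R)$ with $0\le\varphi\le1$. There is $\delta>0$ with the following property. Run the algorithm on $A=H\oplus D$, where $H$ has law \eqref{eq:ens} and $D$ is a known diagonal matrix, possibly empty. Suppose that $\E\tr|V'(H)|\le\Gamma d$ for large $d$. Suppose also that, with probability tending to one, $A$ has spectrum in $J$ and $\dist(\sigma_A,\sigma)\le\delta$. Then the induced queries to $H$ satisfy
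\[
\limsup_d\ \tfrac1d\,\E\tr\bigl(\Pp\varphi(H)^2\bigr)\le C\eps^{1/5},
\]
where $C$ depends only on $\Gamma$ and $\lambda_+$.
\end{lemma}

\begin{proof}
There is $\delta>0$ such that $\E\err_\varphi\le2\eps$ for every fixed $A$ with spectrum in $J$ and $\dist(\sigma_A,\sigma)\le\delta$. Otherwise the exceptions could be placed in one admissible sequence.

Let $\chi(y)=1/y$ on $[1/\lambda_+,1/\lambda_-]$, extended continuously by constants, and put $\widehat A=\chi(\widehat\Sigma)$. The function $\chi$ is $\lambda_+^2$-Lipschitz. Expanding in eigenbases of $\widehat\Sigma$ and $A$ gives $\frac1d\|(\widehat A-A)\varphi(A)\|_F^2\le\lambda_+^4\err_\varphi$ when $A$ has spectrum in $J$. The left side is bounded by a constant for every symmetric $A$. So, for large $d$, the leading $N\times N$ block $\widehat H$ of $\widehat A$ satisfies
\[
\E\|(H-\widehat H)\varphi(H)\|_F^2\le\eps'd,\qquad \eps'=3\lambda_+^4\eps .
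\]

Let $\Pi$ be the spectral projector of $H-\widehat H$ for $[-r,r]$. Apply \eqref{eq:ibp} with $\psi(x)=\arctan(x/r)$. The left side is at most $\frac\pi2\Gamma d^2$. Since $\psi'\ge1/(2r)$ on $[-r,r]$, the right side is at least $\E(\tr\Pp\Pi)^2/(4r)$. Hence $\E\tr\Pp\Pi\le d\sqrt{2\pi\Gamma r}$. Also,
\[
\|\Pp\varphi(H)\|_F\le\|\Pp\Pi\|_F+\|(I-\Pi)\varphi(H)\|_F\le\|\Pp\Pi\|_F+r^{-1}\|(H-\widehat H)\varphi(H)\|_F .
\]
Therefore $\frac1d\E\tr(\Pp\varphi(H)^2)\le2\sqrt{2\pi\Gamma r}+2\eps'/r^2$. Take $r=\eps^{2/5}$.
\end{proof}

\subsection{Optimality of the Lanczos Complement}
The hard instance reveals a block with spectrum $\sigma-\mu_s$ for free, and hides a block of dimension $sd$ with spectrum $\mu_s$. The potential that produces $\mu_s$ is $u_s$, which is flat on $E_s$. By Lemma~\ref{lem:ibp}, an unqueried block of linear size must overlap eigenvectors where the potential rises, and also eigenvectors where it falls. These lie in the region that Lanczos has resolved at time $s$.

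\begin{proposition}[Lower bound]
\label{prop:lower}
Let $0<s<1$ and let $S$ be open. If $u_s'\le0$ a.e.\ outside $S$, or if $u_s'\ge0$ a.e.\ outside $S$, then $\cC(S)\ge s$.
\end{proposition}

\begin{proof}
We treat the first case. For the second, replace positive parts by negative parts. Fix $t<s$ and put
\[
c_0=\frac{(s-t)^2}{2|J|},\qquad \Gamma^2=1+M\|u_s'\|_{L^2}^2 .
\]
Since $(u_s')_+$ vanishes a.e.\ outside $S$, we can choose $\varphi\in C_c(S)$ with $0\le\varphi\le1$ and
\begin{equation}
\label{eq:phi}
M\int_J(u_s')_+(1-\varphi)\,dx<c_0/2 .
\end{equation}
Suppose an algorithm with $m=\lfloor td\rfloor$ products has accuracy $\eps$ for $\varphi$. Let $\delta$ be given by Lemma~\ref{lem:queries}. We show that $\eps$ cannot be small.

\medskip\noindent\textbf{Step 1: The ensemble.}
Let $J_0\subset J$ be a compact interval with $\supp\sigma$ in its interior. Let $W\ge0$ be smooth with bounded derivative, with $W=0$ on $J_0$ and $W(x)\ge1+|x|$ outside $J$. For a smooth probability density $\kappa_\rho$ supported in $[-\rho,\rho]$ and a large constant $L$, put
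\[
\mu=\mu_s*\kappa_\rho,\qquad V=u_s*\kappa_\rho+LW .
\]
Then $V'$ is bounded and $\mu$ has density at most $M$. As $\rho\to0$, we have $u_s'*\kappa_\rho\to u_s'$ in $L^2$. By \eqref{eq:phi}, we can fix $\rho$ so small that $\supp\mu\subset J_0$ and
\begin{equation}
\label{eq:rho}
\dist(\mu+\sigma-\mu_s,\sigma)<\delta,\qquad
\int(V')_+(1-\varphi)\,d\mu<\frac{c_0}2,\qquad
\int(V')^2\,d\mu<\Gamma^2 .
\end{equation}

Draw $H$ from \eqref{eq:ens} with $N=\lfloor sd\rfloor$ and $d'=N/s$. Its eigenvalues have joint density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\prod_ie^{-NV(\lambda_i)/s}$. Their empirical measure converges in probability to the unique minimizer of $\frac12\cI(\nu)+\frac1s\int V\,d\nu$ \citep[Theorem 2.6.1 and Lemma 2.6.2]{agz2010}. The function $U^\mu+V$ equals a constant plus $LW$, so it is minimal on $\supp\mu$. By convexity, the minimizer is $\mu/s$. Thus $\frac1d\sum_{i\le N}\delta_{\lambda_i}\to\mu$.

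\medskip\noindent\textbf{Step 2: No outliers.}
For all real $x$ and $\lambda$,
\[
|x-\lambda|\le(1+|x|)(1+|\lambda|),\qquad
\frac1{|J_0|}\int_{J_0}\log|y-\lambda|\,dy\ge\log(1+|\lambda|)-C .
\]
Condition on $\lambda_2,\dots,\lambda_N$, and bound the normalizing integral from below by Jensen's inequality on $J_0$. This gives
\[
\Pr(\lambda_1\notin J)\le e^{C'N}\int_\R(1+|x|)^Ne^{-NL(1+|x|)}\,dx ,
\]
with $C'$ independent of $L$. For large $L$ this is at most $e^{-N}$. So $H$ has spectrum in $J$ with probability tending to one.

Let $D$ be diagonal of size $d-N$, with entries in $J$ and $\frac1d\sum_i\delta_{D_{ii}}\to\sigma-\mu_s$. By \eqref{eq:rho}, Lemma~\ref{lem:queries} applies to $A=H\oplus D$.

\medskip\noindent\textbf{Step 3: Overlap with the slopes of the potential.}
In \eqref{eq:ibp}, take $\widehat H=\lambda_-I$ and a function $\psi$ with $\psi(x)=x$ for $|x|\le|J|$. When $H$ has spectrum in $J$, the sum on the right is $(N-m)^2$. On the same event, $0\preceq\Pp\psi(H-\widehat H)\Pp\preceq|J|\Pp$, so the trace on the left is at most $|J|\tr(\Pp(V')_+(H))$. Off this event the trace is $O(d)$. Hence
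\begin{equation}
\label{eq:overlap}
\tfrac1d\,\E\tr\bigl(\Pp(V')_+(H)\bigr)\ge c_0-o(1).
\end{equation}
Taking $\widehat H=\lambda_+I$ gives the same bound for $(V')_-$.

\medskip\noindent\textbf{Step 4: Conclusion.}
Split $(V')_+=(V')_+(1-\varphi)+\varphi\,(V')_+$ in \eqref{eq:overlap}. Use $\Pp\preceq I$ on the first part and Cauchy--Schwarz on the second. By \eqref{eq:rho},
\[
c_0-o(1)\le\frac{c_0}2+\Gamma\Bigl(\tfrac1d\,\E\tr\bigl(\Pp\varphi(H)^2\bigr)\Bigr)^{1/2}.
\]
Lemma~\ref{lem:queries} gives $C\eps^{1/5}\ge c_0^2/(4\Gamma^2)$. None of $C$, $c_0$ and $\Gamma$ depends on the algorithm or on $\rho$. So $td$ products cannot reach arbitrary accuracy.
\end{proof}

\begin{theorem}[Optimality of Lanczos]
\label{thm:opt}
\begin{enumerate}
\item[\textup{(i)}] For every $\sigma$ and every $0<s<1$, we have $\cC(\R\setminus E_s)=s$.
\item[\textup{(ii)}] Suppose that $E_t$ is an interval for each $0<t<1$. Then $\cC(S)=\tL(S)$ whenever $S$ is an open half-line or a union of two open half-lines.
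\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Corollary~\ref{cor:upper}. Part (i) follows from Proposition~\ref{prop:lower} and \eqref{eq:u}.

For (ii), write $E_t=[e_t^-,e_t^+]$. We first show that $u_s$ is nondecreasing to the right of $E_s$. Fix $e_s^+<x<y$. For $0\le r\le s$, put
\[
h(r)=u_r(y)-u_r(x)=\int\log\frac{|y-z|}{|x-z|}\,d\mu_r(z).
\]
This function is continuous, because $\mu_{r'}-\mu_r$ has mass $r'-r$ and density at most $M$. Also $h(0)=0$. Let $r_0=\inf\{r:e_r^+<x\}\le s$.

For $0<r<r_0$ we have $x\in E_r$, so $h(r)=u_r(y)\ge0$. Hence $h(r_0)\ge0$. For $r_0<r\le s$, the positive measure $\mu_s-\mu_r$ is supported in $E_r\subset(-\infty,x)$, so $h(s)\ge h(r)$. Therefore $h(s)\ge h(r_0)\ge0$, as claimed. By symmetry, $u_s$ is nonincreasing to the left of $E_s$.

Now let $0<s<\tL(S)$, so that $S$ meets $E_s$. Then $S$ contains $(e_s^+,\infty)$ or $(-\infty,e_s^-)$. In the first case $u_s'\le0$ a.e.\ outside $S$, and in the second $u_s'\ge0$. Proposition~\ref{prop:lower} gives $\cC(S)\ge s$.
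\end{proof}

\begin{remark}[Regular inputs]
The lower bounds also hold for algorithms that are accurate only on regular sequences, where single-vector Lanczos attains them. To see this, draw the entries of $D$ independently from the normalized measure $\sigma-\mu_s$. With probability tending to one, the discrete energy of $H\oplus D$ is then at most $\cI(\mu+\sigma-\mu_s)+o(1)$. For pairs involving $D$, this is the law of large numbers. For pairs within $H$, a fixed excess has probability $e^{-cd^2}$, by the joint density and the convergence of its free energy \citep[Section 2.6]{agz2010}. The bound tends to $\cI(\sigma)$ as $\rho\to0$. So in Lemma~\ref{lem:queries} we may also require the discrete energy to be at most $\cI(\sigma)+\delta$.
\end{remark}

\section{Shift-and-Invert from Projected Probes}
\label{sec:interior}

Theorem~\ref{thm:opt} says nothing about a window in the middle of the spectrum. We now study
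\[
\cC(x_0)=\lim_{r\downarrow0}\cC\bigl((x_0-r,x_0+r)\bigr).
\]
Lanczos keeps the coupling to its complement at rank one. We make the coupling as large as possible and the shifted resolved block singular. The complement block of $(A-x_0I)^{-1}$ then vanishes.

\subsection{One Product per Solve}
We write $P_\cV$ for the orthogonal projector onto a subspace $\cV$.

\begin{lemma}[Antitriangular form]
\label{lem:solve}
Suppose $A$ is known on a subspace $\cV$ with $\dim\cV\le d-n$. Suppose $\cV$ contains an $n$-dimensional subspace $\cV_0$ with $\|P_\cV(A-x_0I)P_{\cV_0}\|_2\le\delta$, where $\delta>0$. After $d-n-\dim\cV$ further products, one can write down a symmetric $F$ with $\|F\|_2\le3\delta$ such that $A+F-x_0I$ is invertible and each application of its inverse costs one product.
\end{lemma}

\begin{proof}
While $\dim\cV<d-n$, query a unit vector orthogonal to $\cV+A\cV_0$ and add it to $\cV$. This preserves the hypothesis. Decompose $\R^d=\cV_0\oplus(\cV\ominus\cV_0)\oplus\cV^\perp$. All blocks of $A$ are known except the last diagonal one. A known perturbation of norm at most $2\delta$ gives
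\[
A+F-x_0I=\begin{pmatrix}0&0&C_0\\0&T&C_1\\C_0^\top&C_1^\top&B\end{pmatrix},\qquad C_0\in\R^{n\times n}.
\]
An arbitrarily small further perturbation makes $C_0$ and $T$ invertible. The system with right side $(y_1,y_2,y_3)$ has the solution
\[
z_3=C_0^{-1}y_1,\qquad z_2=T^{-1}(y_2-C_1z_3),\qquad z_1=C_0^{-\top}(y_3-C_1^\top z_2-Bz_3).
\]
Only $Bz_3$ needs a product.
\end{proof}

\begin{corollary}[Cost of a narrow window]
\label{cor:window}
Let $0<c<1$. Suppose that for each $\theta>0$ some procedure does the following along every admissible sequence, with probability tending to one. It simulates, at one product each, products with a symmetric $A'$ satisfying $\|A'-A\|_2\le\theta$. With $\dim\cV$ of them, it reaches the hypothesis of Lemma~\ref{lem:solve} for $A'$, with $n\ge cd$. Suppose also that $\delta\to0$ and $\sigma_{A'}\to\sigma$ in probability. Then $\cC(x_0)\le1-c$.
\end{corollary}

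\begin{proof}
Fix $0<\tau<1$ and put $\widetilde A=A'+F$. Build the block Krylov space $\cK$ of $(\widetilde A-x_0I)^{-1}$ with $b=2\lfloor\tau d/2q\rfloor$. The $b(q-1)$ solves and the $b$ products $\widetilde A\Omega$ determine $\widetilde A$ on $\cK$. The total cost is at most $(1-c+\tau)d$. Return $Q(Q^\top\widetilde AQ)^{-1}Q^\top$, with $Q$ an orthonormal basis of $\cK$. If the procedure fails, or this matrix is undefined or has norm above $2/\lambda_-$, return zero.

Apply Proposition~\ref{prop:krylov}(ii) conditionally on $\widetilde A$, with $J$ slightly enlarged. It gives a window about $x_0$ that depends only on $(\sigma,\tau,x_0)$. For $\varphi$ supported there, Remark~\ref{rem:depth} and \eqref{eq:galerkin} make the error for $\widetilde A$ arbitrarily small. The maps $A\mapsto A^{-1}$ and $A\mapsto\varphi(A)$ are uniformly continuous in operator norm on these matrices. So the error for $A$ is also small when $\theta$ is. Let $\tau\to0$.
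\end{proof}

\subsection{Beating Lanczos for Every Density}

\begin{theorem}[Suboptimality of Lanczos]
\label{thm:beat}
For every $\sigma$ and every $x_0$ strictly between $\min\supp\sigma$ and $\max\supp\sigma$, we have $\cC(x_0)<1$. Consequently, there is an open interval $S$ with $\cC(S)<\tL(S)=1$.
\end{theorem}

\begin{proof}
We verify the hypothesis of Corollary~\ref{cor:window} with $A'=A$.

\medskip\noindent\textbf{Step 1: Predictable probes.}
Let $\Theta(\nu)$ be the $l\times l$ Jacobi matrix of a probability measure $\nu$. Near $\sigma$, it is a smooth function of the first $2l$ moments. The extreme eigenvalues of $\Theta(\sigma)$ tend to the ends of $\supp\sigma$ as $l\to\infty$. Fix $l$ so that $\Theta(\sigma)-x_0I$ has eigenvalues of both signs.

We make a sequence of runs, each with at most $l$ queries. At the start of a run, let $\cW$ be the orthogonal complement of all earlier queries \emph{and answers}, and let $B$ be the compression of $A$ to $\cW$. The run queries only vectors in $\cW$. We make $n=\lceil cd\rceil$ \emph{steered} runs in batches of at most $\sqrt d$. Each batch is preceded by a \emph{pilot}, which performs $l$ Lanczos steps on $B$ from a uniform unit vector.

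For large $d$, the codimension of $\cW$ stays below $3lcd$. By interlacing, we can fix $c\in(0,1/(6l))$ so that the moments of $\sigma_B$ stay well inside a ball where $\Theta$ is Lipschitz and $\Theta-x_0I$ is indefinite. Within a batch, these moments change by $O(d^{-1/2})$.

For a uniform unit vector $g\in\cW$ and $k\le2l$, concentration on the sphere gives $|g^\top B^kg-\int x^k\,d\sigma_B|\le d^{-1/3}$, except with probability $e^{-c'd^{1/3}}$. Take a union bound over the runs. With probability tending to one, the first $l$ Lanczos coefficients of every probe are within $O(d^{-1/3})$ of the coefficients $\widehat\alpha_i,\widehat\beta_i$ in its pilot's tridiagonal matrix $\widehat\Theta$.

\medskip\noindent\textbf{Step 2: Steering a Ritz value to $x_0$.}
Let $j\le l$ be the least index for which the leading $j\times j$ block of $\widehat\Theta-x_0I$ is neither positive definite nor negative definite. If $j=1$, then $\widehat\alpha_1=x_0$, and the steered run queries one uniform unit vector in $\cW$. Otherwise, modify the last entries of this block by
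\[
\widehat\beta_{j-1}\mapsto\widehat\beta_{j-1}\cos\vartheta,\qquad
\widehat\alpha_j\mapsto\widehat\alpha_j\cos^2\vartheta+\widehat\alpha_1\sin^2\vartheta .
\]
The modified block is definite at $\vartheta=\pi/2$ and not definite at $\vartheta=0$. Choose $\vartheta$ at which it is singular.

The steered run makes $j-1$ Lanczos steps on $B$ from a fresh probe. It thereby queries $v_1,\dots,v_{j-1}$ and obtains $v_j$. Its last query is $v_j\cos\vartheta+g\sin\vartheta$, where $g$ is a uniform unit vector in $\cW$ orthogonal to $v_1,\dots,v_j$.

We have $g^\top Bv_i=0$ for $i<j$. By concentration, $g^\top Bv_j$ and $g^\top Bg-\widehat\alpha_1$ are $O(d^{-1/3})$ in all runs, with probability tending to one. So the compression of $A-x_0I$ to the queries of the run is within $O(d^{-1/3})$ of the singular block. It has an eigenvector with eigenvalue $O(d^{-1/3})$.

Let $\cV$ be the span of all queries, and $\cV_0$ the span of these $n$ eigenvectors. By the choice of $\cW$, the compression of $A$ to $\cV$ is block diagonal, with one block per run. Hence $\|P_\cV(A-x_0I)P_{\cV_0}\|_2=O(d^{-1/3})$. The queries are orthonormal and number at most $3lcd\le d-n$. Corollary~\ref{cor:window} gives $\cC(x_0)\le1-c$.

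\medskip\noindent\textbf{Step 3: The last point that Lanczos resolves.}
The nonempty compact sets $E_t$, $t<1$, are nested, so they share a point $x_*$. Every open interval about $x_*$ has $\tL=1$. It remains to exclude that $x_*$ is an end of the support. If $x_*=\max\supp\sigma$, then for all $h>0$,
\[
0\le u_t(x_*-h)-u_t(x_*)=\int\log\Bigl|1-\frac h{x_*-y}\Bigr|\,d\mu_t(y).
\]
Integrate against $h^{-7/4}\,dh$ and use $\int_0^\infty h^{-7/4}\log|1-h|\,dh=-4\pi/3$. Fubini's theorem applies because $\mu_t$ has bounded density. We get $0\le-\frac{4\pi}3\int(x_*-y)^{-3/4}\,d\mu_t(y)<0$, a contradiction. The other end is symmetric.
\end{proof}

Algorithm~\ref{alg:steer} summarizes the construction.

\begin{algorithm}[ht]
\caption{Resolving a window about $x_0$ with steered probes}
\label{alg:steer}
\begin{algorithmic}[1]
\Require products with $A$, shift $x_0$, probe depth $l$, number of steered runs $n$, block size $b$, depth $q$
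\State \textbf{Phase 1: steered probes} (Theorem~\ref{thm:beat})
\For{each batch of at most $\sqrt d$ of the $n$ runs}
\State run a pilot orthogonal to all earlier queries and answers, and compute $j$ and $\vartheta$
\State make the steered runs, adding the Ritz vector nearest to $x_0$ of each run to $\cV_0$
\EndFor
\State \textbf{Phase 2: antitriangular form} (Lemma~\ref{lem:solve})
\State extend the queries orthogonally to $A\cV_0$ up to dimension $d-n$, and set $\widetilde A=A+F$
\State \textbf{Phase 3: shift-and-invert} (Corollary~\ref{cor:window})
\State build an orthonormal basis $Q$ of the block Krylov space of $(\widetilde A-x_0I)^{-1}$
\State \Return $Q(Q^\top\widetilde AQ)^{-1}Q^\top$
\Statex \textit{Products used:} $d-n+bq$.
\end{algorithmic}
\end{algorithm}

\subsection{The Sharp Factor for the Semicircle}
Let $\sigma$ be the semicircle law with centre $x_0$ and radius $2$. Then $\sigma-\mu_t$ has density
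\begin{equation}
\label{eq:sc}
\frac1\pi\sqrt{\bigl(1-t-(x-x_0)^2/4\bigr)_+}\,.
\end{equation}
Indeed, \eqref{eq:sc} is the equilibrium density of mass $1-t$ in the field $(x-x_0)^2/4$, and $\sigma$ is the one of mass $1$. Subtracting their variational conditions gives the characterization of $\mu_t$. A GOE matrix will mean a symmetric $G$ with density proportional to $e^{-d\tr G^2/4}$. Its spectral measure tends to the centred semicircle law, and $\|G\|_2\to2$ in probability and in $L^2$.

\begin{theorem}[A factor of two]
\label{thm:two}
For the semicircle law, $\tL(S)/2\le\cC(S)\le\tL(S)$ for every open $S$. At the centre, $\cC(x_0)=1/2$, while every window about $x_0$ has $\tL=1$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Half of the products suffice at the centre.}
The algorithm may conjugate $A$ by a Haar orthogonal matrix, so assume that $A$ has Haar eigenvectors. For a small fixed $\theta$, it draws a GOE matrix $G$ and works with
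\[
Z=\sqrt{1-\theta^2}\,(A-x_0I)+\theta G,\qquad A'=x_0I+Z .
\]
Then $\|A'-A\|_2=O(\theta)$ with probability tending to one.

Let $G'$ be a GOE matrix, independent of $G$, with the same ordered eigenvectors as $A$. Then $\E\|A-x_0I-G'\|_F^2=o(d)$, and $Z'=\sqrt{1-\theta^2}\,G'+\theta G$ is GOE. By the Hoffman--Wielandt inequality, $\sigma_{A'}\to\sigma$. By convexity of relative entropy,
\[
\mathrm{KL}(Z\,\|\,Z')\le\frac d{4\theta^2}\,\E\|A-x_0I-G'\|_F^2=o(d^2).
\]

Query $Z$ at $\lfloor d/2\rfloor$ unit vectors $v_k$, each orthogonal to all earlier queries and answers and chosen by a fixed rule. The compression of $Z$ to their span $\cV$ is diagonal, with entries $\zeta_k=v_k^\top Zv_k$. For a GOE input, Lemma~\ref{lem:ibp}(i) makes the $\zeta_k$ independent $\mathcal N(0,2/d)$, so $\E\exp(\frac d8\sum_k\zeta_k^2)\le2^{d/4}$. The entropy inequality transfers this to $Z$:
\[
\frac d8\,\E\sum_k\zeta_k^2\le\mathrm{KL}(Z\,\|\,Z')+d=o(d^2).
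\]
Fix $c<1/2$, and let $\cV_0$ be spanned by the $\lceil cd\rceil$ queries with smallest $|\zeta_k|$. Since $\E\sum_k\zeta_k^2=o(d)$, the largest of these values tends to zero in probability. Corollary~\ref{cor:window} gives $\cC(x_0)\le1-c$, hence $\cC(x_0)\le1/2$.

\medskip\noindent\textbf{Step 2: What one query can remove.}
Now let $A=x_0I+G$ with $G$ GOE, and let any algorithm make $m\le td$ queries, where $t<1/2$. Fix $z=x+iy$ with $y>0$, and put
\[
R=(G-zI)^{-1},\qquad f_k=\tfrac1d\tr(P_k^\perp\im R).
\]
Write $v=v_k$, so that $f_{k-1}-f_k=\frac1d\im v^\top Rv\in[0,\frac1{dy}]$. Let $R'$ be the resolvent of the compression of $G$ to $v^\perp$, extended by zero, and let $g=(I-vv^\top)Gv$. The Schur complement formulas are
\[
\frac1{v^\top Rv}=v^\top Gv-z-g^\top R'g,\qquad R-R'=\frac{Rvv^\top R}{v^\top Rv}.
\]
The first gives
\begin{equation}
\label{eq:schur}
(\im v^\top Rv)\cdot g^\top(\im R')g\le1 .
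\end{equation}
The second, with $\|Rv\|_2^2=y^{-1}\im v^\top Rv$, shows that $R-R'$ has trace norm at most $1/y$.

Write $g=a+\xi$ with $\xi=P_k^\perp Gv$. The first $k-1$ answers determine $a$. By Lemma~\ref{lem:ibp}(i), given these answers, $\xi\sim\mathcal N(0,P_k^\perp/d)$ is independent of $R'$. Since $0\preceq\im R'\preceq y^{-1}I$,
\[
g^\top(\im R')g\ge\xi^\top(\im R')\xi+2a^\top(\im R')\xi .
\]
Given the answers and $R'$, the right side has mean $\frac1d\tr(P_k^\perp\im R')=f_{k-1}+O(1/(dy))$. Its conditional variance is $O((1+\|a\|_2^2)/(dy^2))$, and $\|a\|_2\le\|G\|_2$. Thus $f_{k-1}\le g^\top(\im R')g+\eps_k$, where $\eps_k\ge0$ and $\E\eps_k=O(1/(y\sqrt d))$. By \eqref{eq:schur},
\[
f_{k-1}^2-f_k^2\le2f_{k-1}(f_{k-1}-f_k)\le\frac2d\Bigl(1+\frac{\eps_k}y\Bigr).
\]
Summing over $k$ gives $f_m^2\ge f_0^2-2t-o(1)$ in probability.

\medskip\noindent\textbf{Step 3: Comparison with $2m$ Lanczos steps.}
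Let $\eta$ be a subsequential limit of the measures $\varphi\mapsto\frac1d\E\tr(\Pp\varphi(G))$. It is dominated by the centred semicircle law $\sigma_0$, so it has a density. Step 2 gives
\[
\Bigl(\im\int\frac{d\eta(\lambda)}{\lambda-z}\Bigr)^2\ge\Bigl(\im\int\frac{d\sigma_0(\lambda)}{\lambda-z}\Bigr)^2-2t .
\]
Let $y\downarrow0$. The density of $\eta$ is at least $\frac1\pi\sqrt{(1-2t-x^2/4)_+}$ almost everywhere. By \eqref{eq:sc}, for every $\varphi\in C_c(\R)$,
\begin{equation}
\label{eq:dom}
\liminf_d\ \tfrac1d\,\E\tr\bigl(\Pp\varphi(A)^2\bigr)\ge\int\varphi^2\,d(\sigma-\mu_{2t}).
\end{equation}

If $2t<\tL(S)$, then $S$ meets $E_{2t}$, and the right side is positive for some $\varphi\in C_c(S)$ with $0\le\varphi\le1$. Lemma~\ref{lem:queries}, with $H=A$ and $V(x)=(x-x_0)^2/4$, then bounds the accuracy away from zero. So $\cC(S)\ge\tL(S)/2$. Corollary~\ref{cor:upper} and Step 1 give the remaining claims.
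\end{proof}

Inequality \eqref{eq:dom} is stronger than the cost bound. On a GOE input, any $m$ queries asymptotically leave, at each point of the spectrum, at least the unresolved mass that $2m$ Lanczos steps leave.

\section{Examples}
\label{sec:examples}

In the following cases every $E_t$ is an interval, so Theorem~\ref{thm:opt}(ii) gives exact costs.

\paragraph{Uniform density.}
For the uniform law on $[x_0-1,x_0+1]$, the set $E_t$ has centre $x_0$ and radius $\sqrt{1-t^2}$ \citep{rakhmanov1996}. The lowest fraction $\kappa\le1/2$ of the spectrum therefore has cost
\[
\cC=2\sqrt{\kappa(1-\kappa)} .
\]
The one percent of directions with the largest variance require about $0.199\,d$ products. The same products also resolve the highest one percent of the spectrum, and an algorithm gains nothing by ignoring that part.

\paragraph{Damped Gauss--Newton matrix.}
Let $\sigma$ be the limiting spectrum of $\lambda I+X^\top X/d$, where the Jacobian $X$ is a standard Gaussian $\gamma d\times d$ matrix and $\gamma>1$. The Marchenko--Pastur measures with parameters $(\gamma-t,1-t)$ are equilibrium measures in one common field. As for \eqref{eq:sc}, it follows that $E_t$ has endpoints $\lambda+(\sqrt{\gamma-t}\pm\sqrt{1-t})^2$. Hence
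\[
\cC\bigl((-\infty,\lambda+x)\bigr)=1-\frac{(\gamma-1-x)^2}{4x},\qquad(\sqrt\gamma-1)^2\le x\le\gamma-1 .
\]

\paragraph{Semicircle.}
For $0\le a\le2$, we have $\cC((-\infty,x_0-a))=1-a^2/4$. The lower half of the spectrum thus costs as much as reading the matrix. A narrow window about $x_0$ costs about half of that.

\section{Conclusion}
\label{sec:conclusion}

No algorithm resolves the spectral set of a Lanczos run at a lower leading-order cost. When Lanczos works from the ends inwards, no algorithm resolves more of the smallest eigenvalues with the same budget. In this sense, the uncertainty that \citet{fifen2026} model at the lower end of the complement is forced by the budget. In the interior, part of the cost comes from the choice of a Krylov subspace, and steered projected probes avoid it.

These statements have limits. They are asymptotic, they assume a bounded density, and the lower bounds concern the worst matrix with that density, not one known list of eigenvalues. Algorithm~\ref{alg:steer} uses exact arithmetic and dense linear algebra, so it shows what products can reveal and is not a practical solver. We have not shown that Theorem~\ref{thm:opt}(ii) holds when $E_t$ has several components, or that $\cC(S)\ge\tL(S)/2$ holds beyond the semicircle.

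\end{document}
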